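\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{framed,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\NP}{\textup{NP}\xspace}
\newcommand{\DLLiteR}{\ensuremath{\textsl{DL-Lite}_R}\xspace}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Amc}{\mathcal{A}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Rx}{\mathfrak{D}_{\mathsf{x}}}
\newcommand{\Rcq}{\mathfrak{D}_{\mathsf{cq}}}
\newcommand{\Rsk}{\mathfrak{D}_{\mathsf{sk}}}
\newcommand{\OPx}{\mathsf{OP}_{\mathsf{x}}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\msize}{\mathfrak{m}_{\mathsf{s}}}
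\newcommand{\mtree}{\mathfrak{m}_{\mathsf{t}}}
\newcommand{\MOPO}{\ensuremath{\mathbf{(MP)}}\xspace}
\newcommand{\CONJ}{\ensuremath{\mathbf{(C)}}\xspace}
\newcommand{\TAUT}{\ensuremath{\mathbf{(T)}}\xspace}
\newcommand{\EXISTS}{\ensuremath{\mathbf{(E)}}\xspace}
\newcommand{\gMOPO}{\ensuremath{\mathbf{(MP_s)}}\xspace}
\newcommand{\gCONJ}{\ensuremath{\mathbf{(C_s)}}\xspace}
\newcommand{\gEXISTS}{\ensuremath{\mathbf{(E_s)}}\xspace}

\begin{document}

\title{Finding Small Proofs for Conjunctive Query Answers in \DLLiteR
is NP-Complete: A Simple Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An answer to an ontology-mediated query can be explained by a proof, and
small proofs are usually preferred. Alrabbaa, Borgwardt, Koopmann and
Kovtunova showed that deciding whether a certain answer to a conjunctive query
over a \DLLiteR knowledge base has a proof within a given bound is
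\NP-complete in combined complexity, for each of their two derivers and for
both size and tree size. We give a short proof of all four cases whose only
external ingredient is the \NP-hardness of 3-colorability. The upper bound
rests on a single pass through a chase sequence. The lower bound is
independent of it and uses one fixed knowledge base.
\end{abstract}

\section{Introduction}

Proofs are an established means of explaining why a description logic (DL)
ontology entails an answer to a conjunctive query (CQ), in particular for the
\textsl{DL-Lite} family~\cite{BCR08,CL18}. Building on a framework for small
proofs of DL entailments~\cite{ABBKK20}, Alrabbaa et al.~\cite{ABKK22} asked
how hard it is to find a \emph{small} proof of a query answer. They defined
two \emph{derivers}, that is, systems of admissible inferences: $\Rcq$ works
with whole CQs, and $\Rsk$ with ground atoms over Skolem terms. Their central
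result~\cite[Theorem~9]{ABKK22} is that, for \DLLiteR, the existence of a
proof of size or tree size at most~$n$ is \NP-complete for both derivers.

Their argument has four stages. It imports the polynomial witness
property~\cite{JK84,GS11,GKKPSZ14} to bound the depth of Skolem terms, deduces
a bound on the tree size of proofs in~$\Rsk$, and transfers this bound
to~$\Rcq$ by translating proofs. It then reduces from CQ entailment, padding
the ontology to a length that depends on all these bounds. The later treatment
of~$\Rsk$ in~\cite[Lemma~5, Theorems~6 and~7]{ABKK22b} also derives both
membership and hardness from a general size bound. We know of no other proof.

In this paper, we reprove the theorem for both derivers and both measures.
For the upper bound, we fix a match of the query in the chase, ignore the
identity of all terms outside this match, and keep only those chase steps
that produce an atom of a new shape. There are polynomially many shapes, so we
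obtain a short chase sequence, from which a proof in either deriver can be
read off. This one counting argument replaces both the appeal to the
polynomial witness property and the detour through the depth of the chase. For
the lower bound, we encode 3-colorability over a fixed ontology with seven
assertions and thirteen role inclusions. No general size bound is involved,
and in three of the four cases even $n$ is fixed. We also supply a step that
is not discussed in~\cite{ABKK22}: a proof in~$\Rcq$ with few vertices can
have very large labels, which must be avoided before one can guess it.

Several ingredients are due to others. The existence of short chase sequences
is the polynomial witness property of Gottlob and Schwentick~\cite{GS11},
which goes back to Johnson and Klug~\cite{JK84}. Comparing atoms relative to a
set of distinguished terms, as our proof of it does, is familiar from the
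guarded chase~\cite{CGL12} and from the parsimonious chase with frozen
nulls~\cite{LMTV12}. Expressing colorability by a CQ is
classical~\cite{CM77}. From~\cite{ABKK22} we take the ideas of replaying rule
applications inside a single CQ, of finishing a proof with one tautology, and
of guaranteeing the entailment by a chain of inclusions that is too long to be
used.

\section{Preliminaries}

\paragraph*{Proofs}

We use the framework of~\cite{ABKK22}, specialized to \DLLiteR. There, a proof
is admissible if it maps homomorphically into the \emph{derivation structure}
formed by all instances of the inference schemas of a deriver. This amounts to
the following.

\begin{definition}[Proof]
A \emph{proof} of a sentence~$\eta$ from a theory~$\mathcal{U}$ is a finite,
acyclic, directed hypergraph whose vertices are labeled by sentences, such
that
\begin{itemize}
\item every hyperedge (or \emph{step}) leads from a tuple of premises to one
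  conclusion and is an instance of a schema of the deriver;
\item every vertex is the conclusion of at most one step, and the
  \emph{leaves}, which are the conclusion of none, are labeled by elements
  of~$\mathcal{U}$; and
\item there is exactly one sink, and its label is~$\eta$.
\end{itemize}
\end{definition}

The \emph{size} $\msize(\p)$ of a proof~$\p$ is its number of vertices. Its
\emph{tree size} $\mtree(\p)\ge\msize(\p)$ is the size of its unraveling, the
tree-shaped proof in which each use of a premise has its own copy of the
subproof.

\paragraph*{DLs and Existential Rules}

A \DLLiteR knowledge base (KB) $\Tmc\cup\Amc$~\cite{CDLLR07} consists of an
ABox~$\Amc$ of \emph{assertions} $A(a)$ and $P(a,b)$, and a TBox~$\Tmc$ of
\emph{axioms}. These are inclusions between concepts of the form $A$,
$\exists P$, $\exists P^-$, or between roles of the form $P$, $P^-$, and are
read as existential rules.\footnote{Negative inclusions are not existential
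rules and cannot be used in any step, so we delete them. This is harmless,
since our decision procedure does not rely on the query being entailed.}
For example, $\exists P^-\sqsubseteq\exists Q$ stands for
$P(y,x)\to\exists z.\,Q(x,z)$, with Skolemization $P(y,x)\to Q(x,f(x))$.

The body of a Skolemized axiom is a single atom whose arguments are distinct
variables. The head is a single atom that either contains only variables of
the body, or has the form $Q(x,f(x))$ or $Q(f(x),x)$, where $x$ occurs in the
body and $f$ occurs in no other axiom. Hence an axiom~$\tau$ applies to
\emph{every} ground atom~$\alpha$ with the right predicate, and yields one
ground atom~$\tau(\alpha)$. Each argument of $\tau(\alpha)$ is either
\emph{copied} from a position of~$\alpha$ that depends only on~$\tau$, or is
the term $f(t)$ \emph{created} by this application.

\paragraph*{Conjunctive Queries}

A tuple~$\vec a$ is a \emph{certain answer} to a CQ if the KB entails the
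Boolean CQ obtained by substituting~$\vec a$ for the answer variables. We
denote this Boolean CQ by $\q=\exists\vec x.\,\phi(\vec x)$, and its number of
atoms by $k\ge1$. A \emph{match} of a Boolean CQ in a set of atoms is a
mapping of its terms that fixes all individual names and sends each of its
atoms into the set.

\begin{example}\label{ex:kb}
Let $\Amc=\{A(a)\}$ and
$\Tmc=\{A\sqsubseteq\exists P,\ \exists P^-\sqsubseteq\exists P\}$, with
Skolem functions $f$ and~$g$, respectively. Put $t_0=a$, $t_1=f(a)$, and
$t_{i+1}=g(t_i)$ for $i\ge1$. The axioms generate all atoms $P(t_i,t_{i+1})$,
in which $\q=\exists x,y,z.\,P(x,y)\land P(y,z)$ has infinitely many matches.
\end{example}

\section{Derivers and Witnesses for Certain Answers}

\subsection{The Two Derivers}

\begin{figure}
\begin{framed}
\vspace{-\baselineskip}
\begin{gather*}
\frac{\exists\vec x.\,\phi(\vec x)\qquad
      \psi(\vec y,\vec z)\to\exists\vec u.\,\chi(\vec z,\vec u)}
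     {\exists\vec w.\,\rho(\vec w)}\ \MOPO
\qquad\quad
\frac{\exists\vec x.\,\phi(\vec x)\qquad\exists\vec y.\,\psi(\vec y)}
     {\exists\vec x,\vec y\,'.\,\phi(\vec x)\land\psi(\vec y\,')}\ \CONJ
\\[1.5ex]
\frac{}{\phi(\vec x,\vec y)\to\exists\vec x.\,\phi(\vec x,\vec y)}\ \TAUT
\qquad\quad
\frac{\exists\vec x.\,\phi(\vec x,\vec a)}
     {\exists\vec x,\vec y.\,\phi(\vec x,\vec y)}\ \EXISTS
\end{gather*}
\hrule
\[
\frac{\alpha\qquad\tau}{\tau(\alpha)}\ \gMOPO
\qquad\quad
\frac{\alpha_1\quad\dots\quad\alpha_j}{\alpha_1\land\dots\land\alpha_j}\ \gCONJ
\qquad\quad
\frac{\phi(\vec t\,)}{\exists\vec x.\,\phi(\vec x)}\ \gEXISTS
\]
\end{framed}
\vspace*{-\baselineskip}
\caption{The schemas of $\Rcq$ (top) and of $\Rsk$ for \DLLiteR (bottom),
from~\cite{ABKK22}.}
\label{fig:schemas}
\end{figure}

Figure~\ref{fig:schemas} recalls the schemas. In~$\Rcq$, a CQ is treated as a
set of atoms. The schema \MOPO requires a substitution~$\pi$ with
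$\pi(\psi)\subseteq\phi$. Its conclusion arises from~$\phi$ by deleting any
subset of $\pi(\psi)$ and adding any subset of $\chi(\pi(\vec z),\vec u\,')$,
where $\vec u\,'$ are fresh variables. Its rule premise is an axiom or a
tautology introduced by~\TAUT. In \CONJ, the variables of the two premises are
renamed apart.

In~$\Rsk$, the axioms are Skolemized, $\alpha$ and the $\alpha_i$ are ground
atoms, and $\vec t$ are ground terms. As in~\cite{ABKK22}, conjunctions
in~$\Rsk$ keep repeated atoms, so \gEXISTS preserves the number of conjuncts.
All schemas of both derivers are sound.

\subsection{Witnesses}

We build proofs in both derivers from the same object.

\begin{definition}[Witness]
A \emph{chase sequence} is a finite sequence of distinct ground atoms, each of
which is either taken from~$\Amc$ or \emph{derived} as $\tau(\alpha)$ from an
earlier atom~$\alpha$ and an axiom $\tau\in\Tmc$. We fix one such origin for
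each atom. A \emph{witness} for~$\q$ is a chase sequence in which $\q$ has a
match.
\end{definition}

Appending an atom that is already present leaves a chase sequence unchanged.
We will use that
\begin{equation}\label{eq:fresh}
\text{a created term is not an argument of any earlier atom.}\tag{F}
\end{equation}
Indeed, the first atom with an argument $f(t)$ must have created it, and only
one atom can do so, because $f$ determines the axiom and $t$ determines the
instance of its head.

To shorten a witness, we replace all arguments outside the match by a
placeholder~$*$, and repeat a step only if the resulting \emph{pattern} has
not been seen before. Complete proofs of this and the following statements are
in the appendix.

\begin{restatable}{lemma}{LemShort}\label{lem:short}
If $\Tmc\cup\Amc\models\q$, then $\q$ has a witness of length at most
$p(2k+1)^2$, where $p$ is the number of predicates that occur in $\Tmc$
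or~$\q$.
\end{restatable}

\begin{example}
In Example~\ref{ex:kb}, consider the witness
$A(a),P(t_0,t_1),\dots,P(t_{99},t_{100})$ with the match
$(t_{98},t_{99},t_{100})$. Only five patterns occur:
\[
A(*),\quad P(*,*),\quad P(*,t_{98}),\quad P(t_{98},t_{99}),\quad
P(t_{99},t_{100}).
\]
Repeating the five steps that first produced them gives
$A(a),P(t_0,t_1),\dots,P(t_3,t_4)$, with the match $(t_2,t_3,t_4)$.
\end{example}

A witness is almost a proof already. In~$\Rsk$, its atoms become vertices.
In~$\Rcq$, they are collected in one growing CQ. In either case, two more
vertices suffice to reach~$\q$.

\begin{restatable}{lemma}{LemProofs}\label{lem:proofs}
Suppose that $\q$ has a witness with $b$ atoms taken from~$\Amc$ and $d$
derived atoms, which uses $r$ different axioms. Then $\q$ has
\begin{itemize}
\item[\textup{(a)}] a proof in $\Rsk$ of size at most $b+d+r+2$ and tree size
  at most $k(2d+1)+2$, and
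\item[\textup{(b)}] a proof in $\Rcq$ of size at most $2b+d+r+1$ and tree size
  at most $2b+2d+1$, in which every label has at most $2(k+b+d)$ atoms.
\end{itemize}
\end{restatable}

\section{The Complexity of Finding Small Proofs}

Let $\Rx\in\{\Rcq,\Rsk\}$ and $\m\in\{\msize,\mtree\}$. An instance of
$\OPx(\DLLiteR,\m)$ consists of a \DLLiteR KB, a CQ with a certain answer, and
a number~$n$ in binary. The question is whether the resulting Boolean CQ~$\q$
has a proof~$\p$ from the KB in~$\Rx$ with $\m(\p)\le n$. Note that the
entailment of~$\q$ is promised, so a reduction has to guarantee it.

Lemmas~\ref{lem:short} and~\ref{lem:proofs} bound the number of vertices of an
optimal proof. To guess the proof, we also have to bound its labels: \CONJ can
double the length of a CQ, and a tautology can later delete any number of
atoms at once. However, without \TAUT a CQ loses at most one atom per step,
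and a proof that uses \TAUT has already paid for the last two vertices of
Lemma~\ref{lem:proofs}(b).

\begin{restatable}{lemma}{LemLabels}\label{lem:labels}
If $\q$ has a proof~$\p$ in~$\Rx$ with $\m(\p)\le n$, then it has such a proof
in which every label has at most $2(k+n)$ atoms.
\end{restatable}

For hardness, the query is a graph and the ABox is a triangle. The TBox adds a
loop to the triangle, so that every graph has a match, but deriving the loop
exceeds the bound.

\begin{restatable}{theorem}{TheMain}\label{th:main}
For each $\Rx\in\{\Rcq,\Rsk\}$ and $\m\in\{\msize,\mtree\}$, the problem
$\OPx(\DLLiteR,\m)$ is \NP-complete in combined complexity. It is \NP-hard for
a fixed KB and, unless $(\Rx,\m)=(\Rsk,\mtree)$, even for this KB and $n=13$.
\end{restatable}

We add a remark on tree-shaped queries, on which nothing else in this paper
depends. According to \cite[Theorem~10]{ABKK22} and
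\cite[Theorem~8]{ABKK22b}, a proof of minimal tree size in~$\Rsk$ can be
computed in polynomial time for every entailed tree-shaped CQ. But entailment
of tree-shaped CQs over \DLLiteR KBs without negative inclusions is
\NP-hard~\cite{KKZ11}; see also~\cite[Theorem~17]{BKKPRZ17}. One could decide
it by running such an algorithm up to its time bound and checking whether the
output is a proof. For unrestricted \DLLiteR TBoxes, that statement therefore
cannot hold unless $\mathrm{P}=\mathrm{NP}$.

\section{Conclusion}

The \NP-completeness of finding small proofs for CQ answers in \DLLiteR
follows from counting patterns in a chase sequence and from coloring graphs
over a fixed KB. We have not revisited the results of~\cite{ABKK22} on data
complexity and temporal queries. Our upper bound uses that rule bodies consist
of a single atom, and so it does not apply as it stands to logics such
as~$\mathcal{EL}$.

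\appendix

\section{Proof Details}

\subsection{Witnesses}

\LemShort*
\begin{proof}
The atoms that occur in chase sequences form a model of $\Tmc\cup\Amc$, so
$\q$ has a match~$h$ in them. Concatenating finitely many chase sequences
gives a witness $\alpha_1,\alpha_2,\dots$ for this match. We drop all
assertions whose predicate occurs in neither $\Tmc$ nor~$\q$. Let $S$ be the
set of the at most $2k$ arguments of the atoms of~$h(\q)$. The \emph{pattern}
of an atom is obtained by replacing each argument outside~$S$ by~$*$. There
are at most $p(2k+1)^2$ patterns.

We scan the witness and build a new chase sequence~$\sigma$, together with a
map~$\theta$ that fixes all individual names and is defined on each other term
of~$S$ when it first appears as an argument. An atom~$\beta$ \emph{fits} an
atom~$\alpha$ if it has the same predicate, and has $\theta(s)$ wherever
$\alpha$ has an argument $s\in S$. We maintain that every scanned atom is
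fitted by an atom of~$\sigma$. If $\alpha_i$ has the pattern of an earlier
atom, there is nothing to do. Otherwise, we append one atom.
\begin{itemize}
\item If $\alpha_i$ is taken from~$\Amc$, we append~$\alpha_i$.
\item If $\alpha_i=\tau(\alpha_j)$ with $j<i$, we choose $\beta$ in~$\sigma$
  that fits~$\alpha_j$ and append~$\tau(\beta)$. This atom fits~$\alpha_i$ in
  all copied positions. If $\alpha_i$ has a created term $s\in S$, then
  $\theta(s)$ is still undefined by~\eqref{eq:fresh}, and we let it be the
  term in the same position of~$\tau(\beta)$.
\end{itemize}
We have appended at most one atom per pattern. All arguments of $h(\q)$ lie
in~$S$, so $\theta\circ h$ is a match of~$\q$ in~$\sigma$.
\end{proof}

\LemProofs*
\begin{proof}
Let $h$ be a match of $\q=\exists\vec x.\,\phi(\vec x)$ in the witness.

(a) Take one vertex for each atom and each axiom used, and connect them by
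\gMOPO. Each atom then has a subproof of tree size at most $2d+1$. Apply
\gCONJ to the $k$ atoms of~$h(\phi)$, and then \gEXISTS. Omit steps that do
not change the label and vertices that do not lead to~$\q$.

(b) Join the $b$ assertions by $b-1$ applications of \CONJ. Add the $d$
derived atoms in order by \MOPO, deleting nothing and using one leaf per
axiom. By~\eqref{eq:fresh}, the resulting CQ $\exists\vec y.\,\rho(\vec y)$ is
the witness with a variable in place of each Skolem term, so we may view $h$
as a match in~$\rho$. We choose $\vec y$ disjoint from~$\vec x$. Now introduce
\[
\phi(\vec x)\land\rho(\vec y)\ \to\
\exists\vec x.\,\phi(\vec x)\land\rho(\vec y)
\]
by \TAUT, and apply \MOPO with the substitution that is $h$ on~$\vec x$ and
the identity on~$\vec y$. Deleting all of~$\rho$ and adding only~$\phi$
yields~$\q$. This proof has $b+(b-1)+d+r+2$ vertices, and unraveling it
replaces the $r$ axiom leaves by~$d$. Its largest label is the tautology.
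\end{proof}

\subsection{Complexity}

\LemLabels*
\begin{proof}
Suppose first that $\p$ does not use \TAUT, which is always the case
in~$\Rsk$. Axioms have only one body atom, so the conclusion of a step has at
most one atom fewer than any of its CQ premises. Every vertex reaches the sink
in fewer than $n$ steps, and hence every CQ in~$\p$ has at most $k+n$ atoms.
Axioms have two atoms, so $\p$ itself is as required.

Now suppose that $\p$ uses \TAUT. If $\m=\mtree$, replace $\p$ by its
unraveling. Let $\p$ have $b$ assertion leaves, $r$ axiom leaves, and $d$
\MOPO-steps whose rule premise is an axiom leaf. Only \CONJ has two CQ
premises, so at least $b-1$ \CONJ-steps are needed to lead the $b$ assertion
leaves to one sink. In addition, $\p$ contains a \TAUT-step and an \MOPO-step
that uses it. Thus
\[
n\ \ge\ \msize(\p)\ \ge\ b+(b-1)+r+d+2\ =\ 2b+d+r+1 .
\]
We traverse $\p$ in topological order and build a chase sequence in which
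every CQ visited so far has a match.
\begin{itemize}
\item At an assertion leaf, append the assertion.
\item At \MOPO with an axiom leaf~$\tau$, the match of the premise sends the
  instantiated body of~$\tau$ to some atom~$\alpha$. Append $\tau(\alpha)$,
  and map the fresh variable, if there is one, to the created term.
\item At all other steps, append nothing. For \CONJ, combine the two matches.
  For \EXISTS and for \MOPO with a tautology, the conclusion has a match in
  the CQ premise, which sends each new variable to the term that it replaces
  or duplicates.
\end{itemize}
The result is a witness for~$\q$ with at most $b$ atoms taken from~$\Amc$ and
at most $d$ derived atoms, which uses at most $r$ axioms.
Lemma~\ref{lem:proofs}(b) turns it into a proof of size at most
$2b+d+r+1\le n$ whose labels have at most $2(k+n)$ atoms. If $\m=\mtree$, then
$\p$ is a tree, so $r=d$ and the tree size of the new proof is also at
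most~$n$.
\end{proof}

\TheMain*
\begin{proof}
\emph{Membership.}
Put $w=p(2k+1)^2$ and $N=k(2w+1)+2$. If $\q$ has a proof at all, then it is
entailed, since the schemas are sound and every model of~$\Tmc$ can be
expanded by Skolem functions. By Lemmas~\ref{lem:short} and~\ref{lem:proofs},
it then has a proof of size and tree size at most~$N$ in either deriver. We
may therefore replace $n$ by $\min(n,N)$. Now guess a proof with at most $n$
vertices and labels as in Lemma~\ref{lem:labels}, together with the
substitutions used in its steps. Its terms have depth at most~$n$, because a
step increases the depth by at most one. So the guess has polynomial length,
and we can verify all steps and compute the measure in polynomial time.

\emph{Hardness.}
We reduce from 3-colorability of graphs, which is \NP-hard~\cite{GJS76}. Take
role names $L_1,\dots,L_{14}$, write $E$ for~$L_{14}$, and let
\[
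\Amc=\{E(c_i,c_j)\mid i,j\in\{1,2,3\},\ i\ne j\}\cup\{L_1(c_1,c_1)\},
\qquad
\Tmc=\{L_i\sqsubseteq L_{i+1}\mid 1\le i\le 13\}.
\]
Given a graph~$G$ with $k\ge1$ edges, let $\q$ be the Boolean CQ with one atom
$E(x_u,x_v)$ for each edge~$\{u,v\}$, oriented arbitrarily. The KB entails
$E(c_1,c_1)$ and hence~$\q$, as required. Let $n=k+2$ if
$(\Rx,\m)=(\Rsk,\mtree)$, and $n=13$ otherwise.

If $G$ is 3-colorable, then the six $E$-assertions form a witness for~$\q$.
Lemma~\ref{lem:proofs} with $b=6$ and $d=r=0$ gives a proof of measure at
most~$n$.

Conversely, let $\p$ be a proof of~$\q$ with $\m(\p)\le n$. A proof that has
all thirteen axioms as leaves has more than $13$ vertices. In~$\Rsk$, it also
has tree size at least $k+13$, since its unraveling contains an assertion leaf
for each atom of~$\q$. Hence some axiom $L_i\sqsubseteq L_{i+1}$ labels no
leaf of~$\p$. The interpretation given by the atoms
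$\Amc\cup\{L_j(c_1,c_1)\mid j\le i\}$ satisfies $\Amc$ and all other axioms,
so by soundness it satisfies~$\q$. In this interpretation, $E$ relates only
distinct elements of $\{c_1,c_2,c_3\}$. A match of~$\q$ is therefore a
3-coloring of~$G$.
\end{proof}

\end{document}
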